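# The price of a good basis: Hardness of recognizing the tractable templates for counting surjective homomorphisms and condensations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2017) proved that counting surjective homomorphisms to a fixed finite relational structure is either polynomial-time solvable or #P-complete, and that the same holds for counting condensations. He derived both theorems from the dichotomy for counting homomorphisms, whose criterion can be tested in NP. For the two new criteria he obtained decidability. We ask how far this can be improved.

We determine, for every fixed signature, whether the criteria are easy or hard to test. If the signature consists of unary symbols and at most one binary symbol, both can be tested in polynomial time. For every other signature, and so already for two binary relations or one ternary relation, both are coNP-hard, and neither can be tested in subexponential time under the Exponential Time Hypothesis. The surjective criterion can be tested in time $2^{n+o(n)}$ on $n$-element structures of any fixed signature. Under the Strong Exponential Time Hypothesis, no base smaller than $2$ works for all signatures.

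The lower bounds come from templates in which deleting elements amounts to choosing a truth assignment. We also show that, for digraph templates, counting surjective homomorphisms is equivalent to counting list homomorphisms, as was known for undirected graphs. With two binary relations, the first problem can be polynomial-time solvable while the second is #P-complete.

## 1 Preliminaries

We write $\Omega=\{0,1,2\}$ and $\Delta=\{(x,x):x\in\Omega\}$.

### 1.1 Structures and balance

Signatures and structures are finite, and arities are positive. We follow the terminology of Chen [6]. The *total size* $\|\mathbf B\|$ counts the elements and tuples of $\mathbf B$. The substructure induced on $S\subseteq B$ is $\mathbf B[S]$. A *deduct* results from deleting tuples, and a *substructure* is an induced substructure of a deduct. A *condensation* is a homomorphism that is onto the universe and onto each relation. When counting homomorphisms from $\mathbf A$, we call its elements *variables* and its tuples *constraints*.

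Given tuples $\bar z,\bar z'$ of variables of $\mathbf A$, let $M_{ac}$ count the homomorphisms $\mathbf A\to\mathbf B$ sending $\bar z$ to the tuple $a$ and $\bar z'$ to the tuple $c$. The structure $\mathbf B$ is *balanced* if every such matrix is, up to zero rows and columns and reordering, block diagonal with positive blocks of rank one. Equivalently,

$$M_{ac}M_{ad}\,(M_{ac}M_{bd}-M_{ad}M_{bc})=0\qquad\text{for all }a,b,c,d. \tag{1}$$

We allow $\bar z,\bar z'$ to overlap or repeat variables. This does not change the notion, as the resulting matrices are direct sums of submatrices of those for disjoint tuples.

### 1.2 Computational problems

The problems $\#\mathsf{HOM}(\mathbf B)$, $\#\mathsf{SURJHOM}(\mathbf B)$ and $\#\mathsf{CONDENS}(\mathbf B)$ ask for the numbers $\mathrm{Hom}(\mathbf A,\mathbf B)$, $\mathrm{Surjhom}(\mathbf A,\mathbf B)$ and $\mathrm{Condens}(\mathbf A,\mathbf B)$ of homomorphisms, surjective homomorphisms and condensations from an input $\mathbf A$.

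The problem $\#\mathsf{HOM}(\mathbf B)$ is in FP if $\mathbf B$ is balanced, and is #P-complete otherwise. This is the dichotomy of Bulatov [3] and Dyer and Richerby [10], with the criterion in the equivalent form of Cai, Chen and Lu [4, Section 9].

Each of $\mathrm{Surjhom}(\cdot,\mathbf B)$ and $\mathrm{Condens}(\cdot,\mathbf B)$ has a unique expansion as a linear combination of functions $\mathrm{Hom}(\cdot,\mathbf C)$ with non-isomorphic $\mathbf C$. Its *tractability condition* says that every $\mathbf C$ with a non-zero coefficient is balanced. Chen [6, Theorems 5.3 and 5.4] proves that the counting problem is in FP when the condition holds and is #P-complete when it fails. He also proves that the following problems are decidable.

- $\mathsf{MetaSurj}(\sigma)$: does a given $\sigma$-structure satisfy the tractability condition for surjective homomorphisms?
- $\mathsf{MetaCond}(\sigma)$: does it satisfy the tractability condition for condensations?

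We call propositional variables *atoms*. A CNF has at least one clause, and each clause is non-empty and has distinct atoms. The Exponential Time Hypothesis (ETH) says that, for some $\varepsilon>0$, 3-SAT on $n$ atoms has no $O(2^{\varepsilon n})$ algorithm. The strong version (SETH) says that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon)n})$ algorithm.

We use the sparsification lemma [15, 16]. For all $k$ and $\varepsilon>0$ there is a $c$ such that a $k$-CNF can be rewritten, in time $2^{\varepsilon n}n^{O(1)}$, as a disjunction of at most $2^{\varepsilon n}$ $k$-CNFs, in each of which every atom occurs at most $c$ times.

## 2 Expansions and substructures

This section adapts known tools. The first proposition is inclusion–exclusion, as used in [6, 7, 9]. The second is a variant of the automorphism test of Dyer and Richerby [10].

**Proposition 2.1.** *The tractability condition for surjective homomorphisms holds if and only if all induced substructures are balanced. The condition for condensations holds if and only if all substructures are balanced.*

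**Proof.** We have

$$\mathrm{Surjhom}(\cdot,\mathbf B)=\sum_{S\subseteq B}(-1)^{|B|-|S|}\,\mathrm{Hom}(\cdot,\mathbf B[S]).$$

Isomorphic terms have equal signs, so nothing cancels. Similarly, $\mathrm{Condens}(\cdot,\mathbf B)$ is the sum of $(-1)^{\|\mathbf B\|-\|\mathbf C\|}\,\mathrm{Surjhom}(\cdot,\mathbf C)$ over the deducts $\mathbf C$. After expansion all terms are substructures. Those with $|B|$ elements are the deducts, and they do not cancel.

Finally, every substructure becomes a deduct on adding isolated elements. Its matrices are then scalar multiples of submatrices of those of the deduct. So if all deducts are balanced, all substructures are. $\Box$

**Proposition 2.2.** *For a fixed signature, balance is decidable in quasipolynomial time.*

**Proof.** In the direct power $\mathbf B^4$, let $\bar\alpha,\bar\gamma,\bar\delta$ list the elements $(a,a,a,b)$, $(a,b,a,b)$ and $(a,b,b,a)$ respectively, as $(a,b)$ runs through $B^2$. We claim that $\mathbf B$ is balanced if and only if
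$$(\mathbf B^4,\bar\alpha,\bar\gamma)\cong(\mathbf B^4,\bar\alpha,\bar\delta).$$

The two monomials of (1) count the homomorphisms $\mathbf A\to\mathbf B^4$ that send $\bar z$ to $(a,a,a,b)$ and send $\bar z'$ to $(c,d,c,d)$ and $(c,d,d,c)$ respectively. So an isomorphism implies (1). Conversely, (1) implies that every structure with distinguished tuples has equally many homomorphisms to the two displayed structures. They are then isomorphic by Lovász's theorem [17], whose proof applies unchanged with distinguished elements.

Isomorphism of structures reduces to graph isomorphism, which is decidable in quasipolynomial time [1]. $\Box$

Both of our counting algorithms begin with *pinning*. We may assume that $\mathbf A$ is connected, and we sum over the values of one chosen variable. Having restricted that variable to one value, we enforce arc consistency. That is, we compute the largest family of *domains* $D_z$ such that, for every constraint and every position in it, each value in the domain at that position extends to a tuple of the relation lying in the respective domains. If a domain is empty, the count is zero. Otherwise we call $z$ *fixed* if $|D_z|=1$, and *free* if $|D_z|\geq2$.

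Both algorithms end with the following situation. Let $\theta_L$ be the equivalence relation on $\Omega$ with classes $\{0,1\},\{2\}$, and let $\theta_R$ have classes $\{0\},\{1,2\}$. A *simple system* has variables over $\Omega$, unary integer weights, and constraints $=$, $\theta_L$ and $\theta_R$.

**Lemma 2.3.** *If no connected component of a simple system uses both $\theta_L$ and $\theta_R$, the total weight of its solutions is computable in polynomial time.*

**Proof.** Contract the equalities, multiplying weights. The remaining constraints of a component say exactly that all its variables lie in one class of one equivalence relation. Once the class is chosen, the variables are independent. $\Box$

On the other hand, the matrix of intersection sizes between the classes of $\theta_L$ and those of $\theta_R$ is

$$\begin{pmatrix}1&1\\0&1\end{pmatrix}, \tag{2}$$

which violates (1). We will put $\theta_L$ and $\theta_R$ at the two ends of a chain, with clauses in series and their literals in parallel. This layout is familiar from paths avoiding forbidden pairs [14]. The work lies in building a link that transmits equality only when an element is *absent*, and that no other deletion can make hard.

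## 3 Templates with few auxiliary elements

**Theorem 3.1.** *For all $k,c$ and $\delta>0$ there are a signature $\sigma$ and a polynomial-time algorithm with the following behavior. Given a $k$-CNF $\varphi$ on $n$ atoms, each occurring at most $c$ times, it outputs a $\sigma$-structure $\mathbf B$ with $|B|\le(1+\delta)n+O(1)$ such that:*

- *if $\varphi$ is satisfiable, some induced substructure of $\mathbf B$ is unbalanced;*
- *otherwise, $\#\mathsf{HOM}(\mathbf B[S])$ is in FP for every $S\subseteq B$.*

**Proof.** Number the clauses $1,\dots,m$. The universe consists of the atoms and some *auxiliary* elements.

*Sorts.* We use the following indexed subsets of the universe, called *sorts*.

- For each *level* $j=0,\dots,m$, a sort $X_j=\{X_j[x]:x\in\Omega\}$ of three auxiliary elements.
- For each negative occurrence $o$ of an atom $v$ and each $s\in\Omega^2\setminus\Delta$, a nine-element sort $Z_{o,s}$ indexed by $\Omega^2$. Here $Z_{o,s}[s]=v$, and the other eight elements are auxiliary.

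We arrange that two sorts share at most one element. Charge $Z_{o,s}$ to its atom, and $X_j$ to an atom of clause $\max(j,1)$. Each atom is charged at most $c'=7c+1$ sorts. Take a prime $p\ge\max(8,8c'/\delta)$. Split the atoms into $\lceil n/p^2\rceil$ groups, and label the atoms of each group by distinct pairs $(a,b)\in\mathbb F_p^2$.

For each group and each $r\le c'$, take a new copy of $\{1,\dots,8\}\times\mathbb F_p$. The $r$th sort of the atom $(a,b)$ draws its auxiliary elements from $\{(i,a+bi):1\le i\le 8\}$ in that copy. Sorts of different atoms share at most one point, and sorts of the same atom share at most that atom. Moreover,
$$|B|\le n+8pc'\lceil n/p^2\rceil\le(1+\delta)n+O(1).$$

*Relations.* We first define relations called *pieces*.

- Two pieces are copies of $\theta_L$ on $X_0$ and of $\theta_R$ on $X_m$.
- A positive occurrence of $v$ in clause $j$ gives the piece $\{(X_{j-1}[x],X_j[x],v):x\in\Omega\}$.
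- A negative occurrence $o$ in clause $j$ gives the piece
$$\bigl\{\bigl(X_{j-1}[x],\,X_j[y],\,(Z_{o,s}[x,y])_{s\notin\Delta},\,\bar u\bigr):(x,y)\in\Omega^2\bigr\},$$
where the constant tuple $\bar u$, of length $54$, lists the auxiliary elements of these eight sorts.

Consider a negative piece for $v$, restricted to a set $S$. It is empty unless $S$ contains all of $\bar u$. In that case it keeps all nine tuples if $v\in S$, and exactly the tuples with $x=y$ if $v\notin S$.

Two pieces *conflict* if some sort or singleton contains an element used by each. The conflict graph has degree bounded in terms of $k,c,p$, so we can color it greedily with a bounded number of colors. For each color and arity, $\mathbf B$ has one relation, the union of the corresponding pieces.

*Satisfiable formulas.* Let $S$ consist of the auxiliary elements and the true atoms of a satisfying assignment. Form a chain of constraints using the symbols of $\theta_L$, of one true literal from each clause in order, and of $\theta_R$. The second variable of each constraint is the first variable of the next, and all other variables are distinct.

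Suppose the first variable takes a value in $X_0$. The coloring then forces every constraint to use its intended piece, and each literal transmits equality. Thus the matrix of the two end variables contains (2).

*Unsatisfiable formulas.* Fix $S$ and apply pinning. Suppose one variable of a constraint has its domain inside a sort or a singleton. By the coloring, all tuples still available to the constraint belong to one piece. Hence the domains of its other variables also lie inside sorts or singletons. By connectivity this holds everywhere. Each free variable has a unique sort, since sorts share at most one element.

Replace a free variable of sort $X_j$ by its index, a variable over $\Omega$ at level $j$. Replace one of sort $Z_{o,s}$, with $o$ in clause $j$, by the two coordinates of its index, at levels $j-1$ and $j$. Keep the values of the fixed variables, and require each constraint to hold in its piece restricted to $S$. The domains of the free variables need not be imposed, as they follow from these requirements.

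The result is a simple system with weights in $\{0,1\}$. It uses $\theta_L$ only at level $0$ and $\theta_R$ only at level $m$. It joins levels $j-1$ and $j$ only if clause $j$ is satisfied when exactly the atoms in $S$ are true. Some clause is not satisfied, so Lemma 2.3 applies. $\Box$

## 4 Templates with small signatures

The preceding construction needs many symbols of large arity. It also says nothing about condensations, because deleting one tuple from a negative piece destroys balance. We now remove both limitations, at the cost of a constant factor in size.

**Theorem 4.1.** *Let $\sigma$ consist of two binary symbols or of one ternary symbol. Let $\varphi$ be a CNF on $n$ atoms, each occurring at most twice positively and at most once negatively. One can compute in polynomial time a $\sigma$-structure $\mathbf B$ with $\|\mathbf B\|=O(n)$ such that:*

- *if $\varphi$ is satisfiable, some induced substructure of $\mathbf B$ is unbalanced;*
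- *otherwise, $\#\mathsf{HOM}(\mathbf C)$ is in FP for every substructure $\mathbf C$ of $\mathbf B$.*

We first build a bipartite graph with three edge colors. A negative literal will be crossed by nine simultaneous walks, one for each pair $(x,y)\in\Omega^2$ of an input and an output value. Exactly the walks with $x\neq y$ use a certain two-edge path, the switch. Any two of the nine walks together use all the rest of the gadget. This covering property takes over the role of the tuple $\bar u$.

### 4.1 The construction

We describe one finite gadget, which does not depend on $\varphi$.

**Gates.** Take a large integer $q$. The elements $i\in\mathbb Z_q$ are called *stars*, and star $i$ has three *legs* $(i,l)$, for $l\in\Omega$. Let $d_{s,l}$, for $s\in\Omega^2$ and $l\in\Omega$, be $27$ distinct powers of two. For each $i$ and $l$, the tuple of legs $(i+d_{s,l},l)_{s\in\Omega^2}$ is a *line*.

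For large $q$, the legs of a line belong to distinct stars. Two lines share at most one star, since the non-zero differences of powers of two are distinct. For every $s$, each leg has index $s$ in exactly one line.

Choose one leg as the *switch*, and set aside the three lines in which its index lies in $\Delta$. We define indexed families of legs, called *gates*.

- The lines not set aside are the *inner gates*.
- From each of two set-aside lines, take the switch and two more legs. Index them by $\Omega$, with the switch at $0$. These are the two *positive gates*.
- From the third set-aside line, take six stars other than that of the switch. The nine legs of three of them form the *entrance*, in which star number $x$ has the legs indexed $(x,\cdot)$. The legs of the other three form the *exit*, in which star number $y$ has the legs indexed $(\cdot,y)$. These two gates and their stars are *terminal*.

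The properties of lines give the following.

- **(G1)** Two gates share at most one star. Only terminal gates contain two legs of one star, and the terminal gates share no star.
- **(G2)** Among the inner gates, the switch occurs at exactly the indices outside $\Delta$. Every other leg occurs at all indices but at most one.

For the last assertion, note that a leg other than the switch lies in at most one set-aside line.

**Positions.** We will use a cycle $\mathbb Z_N$ with $4\mid N$. Each star gets a position on it, its *center*, and each leg gets a position, its *foot*. These positions are *primary*.

Each gate has two *stages*: the indexed family of its feet, and the indexed family of its centers. A center is indexed like its leg, or by its star number in a terminal gate. Each stage has its own *shift* $T\in\mathbb Z_N$. Its *outlets* are the positions $\xi+T$, for $\xi$ in the stage.

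List the inner gates as $g_1,\dots,g_r$. We *link* the foot stage of the entrance with the foot stage of $g_1$. We link the center stage of each $g_i$ with the foot stage of $g_{i+1}$, where $g_{r+1}$ is the exit. The six unlinked stages are indexed by $\Omega$, and their outlets are called *ports*.

We choose the positions and shifts to satisfy three conditions.

- **(P1)** Modulo $4$, centers are $2$, and feet and ports are $0$. Of two linked stages, one has outlets $0$ and the other has outlets $2$.
- **(P2)** Every non-zero integer linear form in the primary positions and shifts, with absolute coefficients summing to at most $8$, has its value at distance more than $4$ from $0$ in $\mathbb Z_N$.
- **(P3)** Every shift is within $N/100$ of $N/2$. For each unordered pair of distinct indices in $\Omega^2$, some inner gate has its two centers with these indices within $N/100$ of $0$ and $N/2$. Another has them within $N/100$ of $N/4$ and $3N/4$.

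Such a choice exists. Each star lies in $27$ lines, so for large $q$ there are $72$ inner gates with disjoint sets of stars, two for each pair of indices. Then (P3) only confines certain parameters, divided by $N$, to intervals. Choose real values for all parameters, in the interiors of these intervals, that together with $1$ are linearly independent over $\mathbb Q$. Multiply by $N$ and round to the residues required by (P1). Only finitely many forms occur in (P2), so it holds for large $N$.

**The gadget.** Color the cycle edge $\{i,i+1\}$ with $1,2,1,3$ for $i\equiv0,1,2,3\pmod 4$ respectively. Each position sees two colors, and we call the third its *spare* color.

For each leg add a vertex, its *knee*. Join it to the foot by color $2$, and to the center of its star by color $3$. We identify the leg with this two-edge path.

For outlets $o,o'$ with the same index in linked stages, identify $o$ with $o'$ and $o+1$ with $o'+1$, merging the two edges of color $1$. We call these places *crossings*. Each identified vertex has one edge of each color.

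The gadget has three *cables*. Each positive gate gives a *positive cable*, whose input and output ports are the outlets of its foot stage and center stage respectively. The *negative cable* has as input and output ports the outlets of the center stages of the entrance and the exit.

**The graph $G$.** Take one gadget for each atom of $\varphi$, and give each occurrence its own cable of the appropriate sign. Number the clauses $1,\dots,m$. For each level $j=0,\dots,m$, take three copies, numbered by $\Omega$, of a path colored alternately $1$ and $3$. We call these paths *rails*. Each attachment below has color $2$ and uses a new odd-numbered vertex of the path.

- For an occurrence in clause $j$, attach input port $x$ of its cable to copy $x$ of a rail vertex at level $j-1$. Attach the output ports likewise at level $j$.
- Add a *left end vertex* for each class of $\theta_L$. Choose a rail vertex at level $0$, and attach its copy $x$ to the end vertex for the class of $x$. Add *right end vertices* at level $m$ in the same way, using $\theta_R$.

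The graph has size $O(n)$. It is bipartite: the even side consists of the even positions, the even rail vertices and the end vertices. Only centers and end vertices can have two edges of one color. We view $G$ as a structure with three relations $E_1,E_2,E_3$, directed from the even side to the odd side.

### 4.2 Bundles

We next describe the domains that pinning can produce. A *bundle* is a set of at least two vertices of one of the following forms.

- **(a)** The vertices at positions $F+t$ of one gadget, where $t\in\mathbb Z_N$ and $F$ is a set of centers, or a set of feet, whose stars all occur in one gate. We call $(F,t)$ a *description*.
- **(b)** A set of knees whose stars all occur in one gate.
- **(c)** A set of copies of one rail vertex, or the two left end vertices, or the two right end vertices.

In (a) and (b), any legs of the gate's stars are allowed, whether or not the gate uses them. If only one star is involved and it is not terminal, the bundle is *idle*. Otherwise *its gate* is the unique gate containing the stars when there are several, and the terminal gate when there is one.

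We give *names* to the vertices of bundles other than idle bundles and pairs of end vertices. For an inner or positive gate, the name is the index of the vertex's star in the gate. For a terminal gate, it is the index of the underlying leg in the case of feet and knees, and the star number in the case of centers. A rail vertex is named by its copy number. A bundle is *wide* if its names lie in $\Omega^2$, and *narrow* if they lie in $\Omega$.

**Lemma 4.2.**

1. *Let $(F,t)$ be a description in which every position has an edge of its spare color. Then either $t=0$, or $F$ lies in a stage of its gate and $t\in\{T,T+1\}$ for the shift $T$ of that stage. The second case does not occur for idle bundles.*
2. *A bundle of form (a) has a unique description unless it lies on the crossings of two linked stages. In that case it has one description for each stage, and they give the same names.*
3. *Let $D$ be a singleton or a bundle, and let $|D'|\geq2$. Suppose that, for some color $i$, each vertex of either set has an $i$-neighbor in the other. Then $D'$ is a bundle. If $D$ is a bundle, the $i$-edges between the sets form one of the following* steps*, or its reverse:*
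   - *a rotation from $(F,t)$ to $(F,t+1)$;*
   - *a passage from feet to their knees, or from knees to their centers;*
   - *a passage from rail vertices to adjacent rail vertices, ports or end vertices.*

**Proof.** (1) A position with an edge of its spare color is primary, or is $o$ or $o+1$ for an outlet $o$. Take distinct $\xi,\xi'\in F$, and let $p,p'$ be the primary positions or outlets so associated with $\xi+t$ and $\xi'+t$. The form $\xi-\xi'-p+p'$ has value $0$ or $\pm1$, so by (P2) it vanishes identically.

Thus either $(p,p')=(\xi,\xi')$, or $(p,p')=(\xi+T,\xi'+T)$ are outlets of one stage. Shifts are far from each other and from $0$, so the same alternative and the same stage occur for all pairs. Now apply (G1).

Crossings only identify positions from different stages. So this argument also shows that, in any description, distinct members of $F$ give distinct vertices.

(2) Compare two descriptions on two vertices, placed at $\xi+t,\xi'+t$ by the first and at $\eta+t',\eta'+t'$ by the second. For each vertex, the two positions are equal or differ by $o-o'$ for identified outlets $o,o'$.

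If they are equal for both vertices, (P2) applied to $\xi-\xi'-\eta+\eta'$ gives $\xi=\eta$, $\xi'=\eta'$ and $t=t'$. If they are equal for just one, we get a form with value zero in which two distinct shifts survive, contradicting (P2). So two different descriptions place every vertex differently, and all the vertices lie on crossings. The claim follows from (1), since crossings identify outlets of equal index.

(3) If $D$ is a singleton, then $D'$ consists of knees of one star or of rail vertices next to an end vertex. Suppose $D$ has a description $(F,t)$. Its positions are congruent modulo $4$. If $i$ is not their spare color, we get a rotation. Otherwise, by (1), $D$ consists of feet, centers or ports, or lies on crossings. In the last case we get a rotation in the other description. All other cases are immediate from the construction. $\Box$

Steps from idle bundles are bijections onto idle bundles. Apart from steps involving end vertices, all other steps preserve names, with one exception. A step from knees to centers in a terminal gate sends $(x,y)$ to $x$ at the entrance, and to $y$ at the exit. These *projections* are the only steps between wide and narrow bundles.

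A *route* in a subgraph $H$ of $G$ is a sequence of bundles joined by steps, such that at each step every vertex of either bundle has an edge of that step in $H$.

**Lemma 4.3.** *Suppose a route of wide bundles in $H$ leads from knees of the entrance to knees of the exit. Let $Q$ be its set of names. If $H$ contains the switch of this gadget, it contains the whole gadget. If not, then $Q\subseteq\Delta$.*

**Proof.** We have $|Q|\ge2$. For each $s\in Q$, follow a walk $w_s$ in $H$ along the route, starting at the entrance knee named $s$. All its vertices have name $s$.

The gate can change only at crossings, and within a gate the route can pass from feet to centers only through knees. So, for each inner gate $g$, the route enters $g$ at the crossings of its foot stage. It later reaches the centers of $g$, and later still the crossings of its center stage.

Consider the last visit to the foot-stage crossings before the first visit to the centers. There $w_s$ is at a translate of the foot of the leg with index $s$ in $g$. Rotations and steps between feet and knees preserve the underlying leg, so $w_s$ goes on to traverse this leg. By (G2), $H$ contains every leg other than the switch. It also contains the switch if $Q\not\subseteq\Delta$.

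To get from the centers to the next crossings, the route rotates from $t=0$ to $t\in\{T,T+1\}$. Hence $t$ runs through all of $[0,T]$ or all of $[T+1,N]$. Fix distinct $s,s'\in Q$, and consider the two gates given by (P3).

In the first gate, whichever direction is taken, $w_s$ and $w_{s'}$ together traverse every cycle edge at distance at least $N/10$ from $\{0,N/2\}$. In the second they traverse every cycle edge at that distance from $\{N/4,3N/4\}$. So $H$ contains the whole cycle. $\Box$

The argument about legs also applies to a positive cable. If a route passes through the cable from input ports to output ports and carries the name $0$, then $H$ contains the switch.

### 4.3 Counting homomorphisms to subgraphs

**Lemma 4.4.** *Let $H$ be any subgraph of $G$, and call an atom true if $H$ contains its switch. If this assignment falsifies $\varphi$, then $\#\mathsf{HOM}(H)$ is in FP.*

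**Proof.** Apply pinning. By Lemma 4.2 and connectivity, the domain of every free variable is a bundle. Constraints are binary, so those involving a fixed variable hold for every choice from the domains. Variables with idle domains form separate components joined by bijections, and they contribute an easily computed factor.

A *region* is a connected component of the variables with wide domains, or of those with narrow domains. All domains in a region have the same set $Q$ of names, and a solution uses one name throughout the region. Let $w(s)$ count the solutions of the region with name $s$. This is computable in polynomial time: the name determines every variable ranging over centers, and the remaining constraints are partial bijections.

Suppose a wide region has projections at both the entrance and the exit. If its atom is false, then $Q\subseteq\Delta$ by Lemma 4.3.

*Claim. If its atom is true, then $Q=Q_1\times Q_2$, where $Q_1,Q_2$ are the coordinate projections of $Q$, and $w$ is constant on $Q$.*

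By Lemma 4.3, the whole gadget lies in $H$. Take $s\in Q$ and $s'\in Q_1\times Q_2$. In every domain of the region, transport the vertices named $s$ as follows, keeping the rotation parameter $t$.

- In an inner gate, let $i,i'$ be the stars of indices $s,s'$. Replace the center of $i$ by that of $i'$, and each leg $(i,l)$ by $(i',l)$.
- In a terminal gate, replace the leg of index $s$ by the leg of index $s'$.

All legs of a line have the same $l$. So the gate's own leg of index $s$ always goes to its leg of index $s'$, and the two descriptions at a crossing give the same transport. Transport takes the edges of each step in the region to edges of the same color, and these lie in $H$.

Add the images to the domains. Constraints inside the region remain arc consistent. A constraint leaving the region joins terminal knees to a variable, free or fixed, that ranges over the centers numbered by $Q_1$ at the entrance or by $Q_2$ at the exit. It too remains arc consistent. Since the domains were the largest possible, the images were already in them. Thus $s'\in Q$, and transport injects the solutions named $s$ into those named $s'$. By symmetry $w(s)=w(s')$, proving the claim.

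We now form a simple system. Each narrow region becomes one variable with weight $w$. A wide region is treated according to its projections.

1. With no projections, it contributes a factor.
2. With projections on one side only, it becomes one variable, equal to the adjacent narrow regions. Its weight is $w$ summed over the other coordinate.
3. With projections on both sides and a true atom, it becomes a constant factor and two independent variables, ranging over $Q_1$ and $Q_2$. Each is equal to the narrow regions on its side.
4. With projections on both sides and a false atom, it becomes one variable with weight $w(x,x)$, equal to all adjacent narrow regions.

A free variable ranging over end vertices is determined by its neighbors. We replace it by $\theta_L$-constraints or $\theta_R$-constraints among them.

Suppose a component uses both $\theta_L$ and $\theta_R$. Then a path of equalities joins a region next to a free left end variable with a region next to a free right end variable. By arc consistency, the latter region has the name $0$, and the set of names is constant along the path.

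The path leads from level $0$ to level $m$, so it crosses a cable of every clause. If it crosses a positive cable, it does so carrying the name $0$, and the atom is true. It can cross a negative cable only through a region of the fourth kind, and then the atom is false. So the assignment satisfies $\varphi$, a contradiction. Hence Lemma 2.3 applies. $\Box$

**Proof (Theorem 4.1).** We first prove both assertions for $G$. The second follows from Lemma 4.4.

For the first, take a satisfying assignment and delete the knee of the switch of every false atom. Travel from the left end vertices to the right ones along the rails, crossing the cable of a true literal in each clause. Pass through the gates of each cable in order, traversing inner and positive gates from feet to centers. Let $\mathbf A$ be the path with the resulting sequence of colors, with edges directed from even to odd.

A walk with these colors from a left end vertex has a choice only at its first edge and at entrance centers. At an entrance, the name $x$ may continue as any $(x,y)$. By (G2), exactly the continuation $(x,x)$ avoids the deleted knee, and it leaves the exit with name $x$. Positive cables of true atoms also preserve names. So the matrix of the endpoints of $\mathbf A$ contains (2).

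It remains to change the signature. For two binary symbols, use $E_1\cup E_2^{-1}$ and $E_3$. For one ternary symbol, add an element $d_e$ for each edge $e=(u,u')$. Use the tuple $(u,u',d_e)$, $(d_e,u,u')$ or $(u',d_e,u)$ according as $e$ has color $1$, $2$ or $3$.

Each element has a *type*: even, odd or edge. In both encodings, the type at any one position of a tuple of a given relation determines the color and the other types. So a connected input with at least one constraint has at most three consistent typings.

A substructure $\mathbf C$ determines a subgraph $H$, whose edges are those with a surviving tuple. Fix a typing. Merge constraints that share an edge variable by identifying their corresponding variables, returning zero if their colors differ. Then drop the edge variables. This gives an input to $\#\mathsf{HOM}(H)$ with the same number of solutions, so the second assertion carries over. For the first, encode the path $\mathbf A$ in the same way and delete the same knees. $\Box$

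## 5 Templates with one binary relation

A binary relation $E$ is *rectangular* if $(a,c),(a,d),(b,c)\in E$ imply $(b,d)\in E$. It is then a union of products, its *blocks*, with pairwise disjoint left sides and pairwise disjoint right sides.

Let $P$ be an oriented path on $0,\dots,\ell$, with $\ell\geq1$. A *$P$-walk* is a homomorphism from $P$ to $(B,E)$. Let $E_P$ consist of the pairs $(f(0),f(\ell))$ for $P$-walks $f$. In a balanced structure every $E_P$ is rectangular.

For rectangular $E$, two $P$-walks *touch* if they send some arc of $P$ into the same block. One can switch from either walk to the other at that arc. An *obstruction* is a pair of $P$-walks $f,g$ that do not touch, although $(f(0),g(\ell))\in E_P$. Related configurations occur in the study of conservative Mal'tsev digraphs [5] and of list homomorphisms [11]. The point below is that, with only one binary relation, deleting vertices suffices to expose them.

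**Theorem 5.1.** *Let $\mathbf B$ have one binary relation $E$, with all other relations unary. The following are equivalent.*

1. *Every induced substructure of $\mathbf B$ is balanced.*
2. *$E$ is rectangular and has no obstruction.*
3. *The expansion of $\mathbf B$ by all unary relations is balanced.*

*Moreover, every substructure of $\mathbf B$ is balanced if and only if these conditions hold and each block of $E$ has a side of size one.*

We begin with a lemma on shortest obstructions.

**Lemma 5.2.** *If every $E_P$ is rectangular, then a shortest obstruction lies on a directed path.*

**Proof.** Let $f,g$ be a shortest obstruction, on a path $P$ of length $\ell$. Minimality gives:

$(*)$ On a path $P'$ shorter than $\ell$, two walks touch if and only if their endpoint pairs lie in the same block of $E_{P'}$.

Suppose $P$ has several maximal directed segments, and take a shortest one, of length $r$. We use the identity $KK^{-1}K=K$ for rectangular relations $K$.

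If this segment comes first, let $K$ be its relation. Then $E_P=KK^{-1}K'$, where $K'$ is the relation of the rest of the path, or the identity if nothing remains. Hence
$$(f(r),g(\ell))\in K^{-1}KK^{-1}K'=K^{-1}K'.$$
Removing the first segment therefore leaves an obstruction. The case of the last segment is symmetric.

Otherwise the segment is the middle third of a subpath with relation $KK^{-1}K=K$. By $(*)$ applied to the first third, $f$ and $g$ start this subpath in different blocks of $K$. Replace the subpath by a directed path of length $r$, and replace $f,g$ there by walks with the same endpoints. The new walks do not touch, and $E_P$ is unchanged. This again gives a shorter obstruction. $\Box$

**Proof (Theorem 5.1).** *1 implies 2.* All $E_P$ are rectangular. Suppose there is an obstruction, and take a shortest one $f,g$. By Lemma 5.2, after reversing the path and exchanging $f,g$ if necessary, these are forward walks. Write their length as $k+1$. Rectangularity of $E$ gives $k\ge1$.

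Put $p_0=f(0)$ and $p_1=g(0)$, and let $U_a$ be the out-neighborhood of $p_a$. Let $V_0$ and $V_1$ be the sets of vertices with a walk of length $k$ to $f(k+1)$ and to $g(k+1)$ respectively. Then $U_0,U_1$ are right sides of distinct blocks of $E$. By $(*)$, $V_0,V_1$ are left sides of distinct blocks of $E^k$.

Since $E^{k+1}$ is rectangular, all four sets $U_a\cap V_b$ are non-empty. They are disjoint, so one contains neither $p_0$ nor $p_1$. Renumber so that it is $U_1\cap V_1$, and let $S$ be its complement.

For $j\le k$, a vertex of $S$ that starts a forward walk of length $j$ in $\mathbf B$ also starts one in $\mathbf B[S]$. This follows by induction on $j$. If the second vertex lies in $U_1\cap V_1$, replace it by a vertex of $U_1\cap V_0$, which has the same in-neighbors and starts a walk of length $k$.

So $\mathbf B[S]$ has walks $w_{00},w_{10},w_{01}$ of length $k$, where $w_{ab}$ starts in $U_a\cap V_b$. Let $r_0,r_1$ be the last vertices of $w_{00},w_{01}$. By $(*)$, $w_{10}$ touches $w_{00}$. Thus $\mathbf B[S]$ has walks of length $k+1$ from $p_0$ to $r_0$, from $p_1$ to $r_0$, and from $p_0$ to $r_1$. It has none from $p_1$ to $r_1$, since the second vertex would lie in $U_1\cap V_1$. So $\mathbf B[S]$ is unbalanced, a contradiction.

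*2 implies 3.* Fix $\mathbf A,\bar z,\bar z'$, and let $\mathcal H_{ac}$ be the set counted by $M_{ac}$. To verify (1), assume that $\mathcal H_{ac}$ and $\mathcal H_{ad}$ are non-empty. By symmetry it suffices to inject $\mathcal H_{ac}\times\mathcal H_{bd}$ into $\mathcal H_{ad}\times\mathcal H_{bc}$.

Given $(f,g)$, call an arc of $\mathbf A$ *rigid* if $f$ and $g$ send it into different blocks. Let $W$ consist of the variables connected by rigid arcs to an entry of $\bar z'$ on which $f$ and $g$ differ. Any $h\in\mathcal H_{ad}$ agrees with $f$ on $\bar z$ and with $g$ on $\bar z'$. So $W$ contains no entry of $\bar z$: a connecting path of length zero is impossible, and a longer one gives an obstruction.

Exchange $f$ and $g$ on $W$. Arcs with exactly one end in $W$ are not rigid, so we obtain a pair in $\mathcal H_{ad}\times\mathcal H_{bc}$. This pair has the same rigid arcs and the same $W$, so the map is injective.

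*3 implies 1.* Impose the unary relation $S$ on every variable.

For the last assertion, a block with both sides of size at least two becomes non-rectangular when one tuple is deleted. If there is no such block, every $E'\subseteq E$ is rectangular, and its blocks are its non-empty intersections with the blocks of $E$. An obstruction for $E'$ would then be one for $E$. $\Box$

## 6 Complexity results

Balance can be tested in NP [10]. We now see that, unless NP = coNP, this bound passes to Chen's two conditions only for the smallest signatures.

**Theorem 6.1.** *Let $\sigma$ be any signature.*

- *If $\sigma$ consists of unary symbols and at most one binary symbol, then $\mathsf{MetaSurj}(\sigma)$ and $\mathsf{MetaCond}(\sigma)$ are in P.*
- *Otherwise both problems are coNP-hard. Both are solvable in time $2^{O(\|\mathbf B\|)}$, and under ETH neither is solvable in time $2^{o(\|\mathbf B\|)}$.*

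**Proof.** In the first case, use Proposition 2.1 and Theorem 5.1, with $E=\emptyset$ if there is no binary symbol. Obstructions can be found by reachability in $B^3$. A move takes all three coordinates forward along arcs, or all three backward, with the first and third arcs in different blocks. An obstruction exists exactly when a non-empty sequence of moves leads from a triple $(a,a,b)$ to a triple $(c,d,d)$.

In the second case, the upper bound follows from Propositions 2.1 and 2.2. The signature contains two binary symbols or a symbol of arity at least three. Theorem 4.1 extends to it by repeating the last coordinate and leaving the other relations empty.

Any 3-CNF can be put in the form required by that theorem, with a linear increase in length. Give each occurrence its own atom, join the copies of a repeated atom by a cycle of implications, and change signs where needed [18].

Suppose FP $\ne$ #P. Then every structure whose counting problem is in FP is balanced. By Proposition 2.1, the constructed structure satisfies both conditions if $\varphi$ is unsatisfiable, and neither if $\varphi$ is satisfiable. This gives coNP-hardness. Since ETH implies FP $\neq$ #P, sparsification gives the time lower bound.

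If FP = #P, then P = NP, and the two problems are coNP-hard because each has a yes-instance and a no-instance. $\Box$

For surjective homomorphisms, inspecting the $2^n$ terms of the expansion one at a time is essentially optimal under SETH.

**Theorem 6.2.** *For every $\sigma$, the problem $\mathsf{MetaSurj}(\sigma)$ is solvable in time $2^{n+(\log n)^{O(1)}}$ on $n$-element structures. Under SETH, for every $\varepsilon>0$ there is a $\sigma$ for which it is not solvable in time $O(2^{(1-\varepsilon)n})$.*

**Proof.** The upper bound follows from Propositions 2.1 and 2.2.

Assume SETH, which implies FP $\neq$ #P. Suppose that, for some $0<\varepsilon<1$, the faster running time is achieved for every signature. For any $k$, sparsify a $k$-CNF on $n$ atoms into at most $2^{\varepsilon n/3}$ formulas. Apply Theorem 3.1 to each with $\delta=\varepsilon/3$, and test the resulting structures. This decides satisfiability in time
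$$2^{(\varepsilon/3+(1-\varepsilon)(1+\varepsilon/3))n}\,n^{O(1)}\le 2^{(1-\varepsilon/3)n}\,n^{O(1)},$$
contradicting SETH. $\Box$

Our results also determine how far the connection with list homomorphisms extends. In the list problem, the input gives each variable a set of permitted values.

**Corollary 6.3.** *For every digraph $\mathbf B$, the problem $\#\mathsf{SURJHOM}(\mathbf B)$ and the problem of counting list homomorphisms to $\mathbf B$ are both in FP or both #P-complete. There is a structure with two binary relations for which counting surjective homomorphisms and counting condensations are in FP, while counting list homomorphisms is #P-complete.*

**Proof.** The first assertion follows from Proposition 2.1 and Theorem 5.1. For the second, apply Theorem 4.1 to an unsatisfiable formula. Every term of both expansions is then in FP. Form the path from the proof of that theorem, choosing any literal in each clause. Use lists to forbid the switch knees only along the negative cables. The endpoint matrix contains (2), so the expansion by unary relations is unbalanced. $\Box$

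For undirected graphs, the equivalence in this corollary is due to Focke, Goldberg and Živný [13], who prove it even for loop-free inputs. They also give explicit, easily tested criteria for counting surjective homomorphisms and compactions to such graphs; see also [7, 9]. Theorem 6.1 shows that polynomial-time criteria for Chen's two problems exist for digraphs with unary relations and, unless P = NP, for no larger signature.

The closest lower bound we know is in the dual setting. Focke, Goldberg, Roth and Živný [12] show, assuming the Triangle Conjecture, that it is NP-hard to recognize the unions of conjunctive queries whose answers can be counted in linear time. They also give an ETH lower bound. Their hardness comes from deciding whether a coefficient of an expansion vanishes. Here Proposition 2.1 tells us exactly which structures matter, and the difficulty is to find an unbalanced one among them. Hardness results for recognizing polymorphism conditions, which concern decision problems, appear in [2, 8].

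We have not shown that $\mathsf{MetaSurj}(\sigma)$ and $\mathsf{MetaCond}(\sigma)$ belong to coNP. By Proposition 2.1, this would follow from polynomial-size certificates for the failure of balance.

## References

[1] L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

[2] M. Bodirsky and A. Weiß. The complexity of finding coset-generating polymorphisms and the promise metaproblem. arXiv:2602.00778, 2026.

[3] A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM* 60(5), 2013.

[4] J.-Y. Cai, X. Chen and P. Lu. Non-negative weighted #CSPs: an effective complexity dichotomy. arXiv:1012.5659; *SIAM J. Comput.*, 2016.

[5] C. Carvalho, L. Egri, M. Jackson and T. Niven. On Maltsev digraphs. *Electron. J. Combin.* 22(1), P1.47, 2015.

[6] H. Chen. Homomorphisms are indeed a good basis for counting: three fixed-template dichotomy theorems, for the price of one. arXiv:1710.00234, 2017.

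[7] H. Chen, R. Curticapean and H. Dell. The exponential-time complexity of counting (quantum) graph homomorphisms. *WG*, 2019.

[8] H. Chen and B. Larose. Asking the metaquestions in constraint tractability. arXiv:1604.00932, 2016.

[9] H. Dell. Note on "The complexity of counting surjective homomorphisms and compactions". arXiv:1710.01712, 2017.

[10] M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42(3), 2013.

[11] L. Egri, P. Hell, B. Larose and A. Rafiey. Space complexity of list H-colouring: a dichotomy. *SODA*, 2014.

[12] J. Focke, L. A. Goldberg, M. Roth and S. Živný. Counting answers to unions of conjunctive queries: natural tractability criteria and meta-complexity. arXiv:2311.10634; *PODS*, 2024.

[13] J. Focke, L. A. Goldberg and S. Živný. The complexity of counting surjective homomorphisms and compactions. arXiv:1706.08786; *SIAM J. Discrete Math.*, 2019.

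[14] H. Gabow, S. Maheshwari and L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Eng.* 2(3), 1976.

[15] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.

[16] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

[17] L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[18] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8(1), 1984.
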